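\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf A Local Square-Root Law for Perturbations of Contracting Gibbs Samplers on Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
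\maketitle

\begin{abstract}
How accurate must the updates of an approximate Gibbs sampler be if only $k$ of its $n$ coordinates will be reported? For updates with error $\epsilon$, Dobrushin's comparison method bounds the error in such a marginal by $O(k\epsilon)$, and recent square-root bounds give $O(\sqrt{n}\,\epsilon)$. We prove the bound $O(\sqrt{k}\,\epsilon)$, for every set of $k$ coordinates and uniformly in $n$, with both errors measured in Hellinger distance. The exact chain may be any random-scan single-site chain on a graph of bounded degree that has a contracting grand coupling. The update errors may depend on the whole configuration and on hidden variables, and nothing is assumed about the form of the perturbed stationary law. The order $\sqrt{k}\,\epsilon$ cannot be improved. For the ferromagnetic Ising model on $\mathbb{Z}^d$, the bound holds uniformly in the volume and the external field if and only if the temperature is above critical. The main tool is a subadditivity inequality that needs no conditional independence.
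\end{abstract}

\section{Introduction}

Suppose that $Q$ is a Gibbs sampler for a weakly dependent graphical model $\mu$ on $n$ variables, and that we run instead a chain $K$ whose updates are each wrong by at most $\epsilon$. Let $\nu$ be the law that $K$ samples from, and let $A$ be a set of $k$ variables. Existing theory offers two kinds of bound on the marginal on $A$:
\begin{equation}\label{eq:old}
d_{TV}(\mu|_A,\nu|_A)\lesssim k\,\epsilon
\qquad\text{and}\qquad
d_{TV}(\mu|_A,\nu|_A)\lesssim \sqrt{n}\,\epsilon .
\end{equation}
The first comes from Dobrushin's comparison method. It does not depend on the size of the model, but it allows no cancellation between errors. The second is the square-root phenomenon of Lin, Liu and Smith \cite{LLS}. It captures the cancellation, but is vacuous when $\epsilon$ is fixed and the model is large.

Our main result, Theorem \ref{thm:main}, has both advantages. If the graph has bounded degree and $Q$ has a contracting grand coupling (Assumption \ref{as:contract}), then
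\begin{equation}\label{eq:new}
d_{TV}(\mu|_A,\nu|_A)\le d_H(\mu|_A,\nu|_A)\lesssim \sqrt{|A|}\,\epsilon
\qquad\text{for every set } A,
\end{equation}
where $\epsilon$ is the Hellinger error of an update and the constant does not depend on $n$. We call \eqref{eq:new} the \emph{local square-root law}. The contraction assumption follows from Dobrushin's condition when there are two spin values. It also holds for the ferromagnetic Ising model on $\mathbb{Z}^d$, with arbitrary fields, at every temperature above the critical one. At all other temperatures \eqref{eq:new} fails (Theorem \ref{thm:ising}). For finite spin spaces and graphs of subexponential growth, Theorem \ref{thm:lsi} gives an entropy version of \eqref{eq:new} with a log-Sobolev inequality in place of the coupling.

The motivation is the choice of a subsample size in approximate Markov chain Monte Carlo (MCMC). A user with a very large latent field usually wants the posterior law of a small part of it, such as one region of an image. In the model of Section \ref{sec:app}, an update based on $m$ observations has error of order $1/m$. The bounds \eqref{eq:old} then call for $m\gg\min(k,\sqrt n)$, while \eqref{eq:new} shows that $m\gg\sqrt{k}$ is enough. The set $A$ does not have to be chosen before the run.

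\subsection{Relationship to Previous Work}

General perturbation bounds, such as those of \cite{Mit,RS}, multiply the one-step error by a convergence time. For a rapidly mixing Gibbs sampler they give roughly $n\epsilon$. In \cite{LLS} this is reduced to roughly $\sqrt n\,\epsilon$ by means of the Hellinger subadditivity theorem of \cite{DP}. That theorem requires $\mu$ and $\nu$ to factorize in the same way, and \cite{LLS} identifies this as the main obstacle to applications. Lin, Smith and Zhao \cite[Theorem 3.2]{LSZ} recently removed it: if $\mu$ satisfies an entropy factorization inequality, then $\KL(\nu\|\mu)$ is at most a constant times the sum of the update errors, measured in relative entropy. This sum runs over the whole graph. The case $A=V$ of our main theorem is a bound of the same type, with a different mixing hypothesis and with Hellinger errors.

Bounds on marginals that do not depend on $n$ go back to Dobrushin \cite{Dob}. See \cite{Fol,RvH} for extensions, \cite{DOR} for a related analysis of asynchronous Gibbs sampling, and \cite{CLT} for continuous models. These arguments control a transportation distance, and so their bounds grow linearly with $|A|$.

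The closest results to \eqref{eq:new} that we know concern the ``delocalization of bias'' of the unadjusted Langevin algorithm \cite{CCNW,LZ}. In particular, Lacker and Zhou \cite{LZ} bound the relative entropy of marginals using the hierarchy of \cite{Lac}, under either a growth condition on the interaction graph or a smallness condition on the interaction. Theorem \ref{thm:lsi} adapts their method to Gibbs samplers. Theorem \ref{thm:main} needs a different argument, because it allows exponentially growing graphs and arbitrarily slow contraction at the same time. It also needs neither reversibility nor a lower bound on transition probabilities.

We use several standard devices: the comparison of generators (as in \cite{BN}), backward exploration of the updates (as in \cite{LS}), and the resampling of one independent input at a time (as in \cite{Cha}). The new ingredients are Lemmas \ref{lem:subadd} and \ref{lem:second}. The first is similar in spirit to an inequality of O'Donnell and Servedio \cite{OS}, with the number of pivotal inputs playing the part of the cost of a decision tree.

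\textbf{The main conclusion} is that, for contracting samplers on bounded-degree graphs, the accuracy required of an update is set by the square root of the number of variables being reported. \textbf{The main case that we do not settle} is the exact threshold on general graphs. For Ising models of maximum degree $\Delta$, we prove \eqref{eq:new} when $\Delta\tanh\beta<1$ and show that it can fail when $(\Delta-1)\tanh\beta\ge1$.

\subsection{Paper Guide}

Section \ref{sec:notation} sets notation. Section \ref{sec:examples} uses examples to explain the rate in \eqref{eq:new} and the role of our two assumptions, and then proves the subadditivity inequality. The general theorems are stated and proved in Section \ref{sec:general}. Section \ref{sec:app} applies them to subsampling in a hidden Ising model. Two routine calculations are left to the appendix.

\section{Notation}\label{sec:notation}

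\subsection{Generic Probability Notation}

For probability measures $\mu,\nu$ with densities $p,p'$ relative to a common measure, put
\[
d_{TV}(\mu,\nu)=\tfrac12\int|p-p'|,\qquad
d_H^2(\mu,\nu)=\int(\sqrt p-\sqrt{p'})^2,\qquad
\KL(\nu\|\mu)=\int p'\log\frac{p'}{p}.
\]
Then $d_{TV}^2\le d_H^2\le \KL$. We write $\mu(g)=\int g\,d\mu$. For a matrix $M$ with nonnegative entries, $\|M\|$ is its largest row sum. Inequalities between matrices or vectors are entrywise.

\subsection{Notation for Gibbs Samplers and Graphical Models}

Let $G=(V,E)$ be a finite graph with graph distance $d$ and degrees at most $\Delta$, where $\Delta\ge2$. Put $B_r(v)=\{u:d(u,v)\le r\}$. Spins take values in a Polish space $\cS$, and $\Omega=\cS^V$. The marginal of $\mu$ on $A\subset V$ is $\mu|_A$. The configuration $\sigma$ with its spin at $v$ replaced by $y$ is $\sigma_{v\mapsto y}$.

\begin{definition}[Local Chain]\label{def:local}
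An \emph{update rule} consists of a probability space $(\mathbb U,\lambda)$ of \emph{marks} and measurable maps $\phi_v:\Omega\times\mathbb U\to\cS$, $v\in V$, such that $\phi_v(\sigma,\omega)$ depends on $\sigma$ only through its spins in $B_1(v)$. Let $q_v(\sigma,\cdot)$ be the law of $\phi_v(\sigma,\omega)$ when $\omega\sim\lambda$. The associated \emph{local chain} $Q$ chooses $v\in V$ uniformly and redraws $\sigma(v)$ from $q_v(\sigma,\cdot)$.
\end{definition}

The main example is the Gibbs sampler of a Markov random field on $G$, for which the $q_v$ are the full conditional distributions. Metropolis-within-Gibbs updates and non-reversible updates are also allowed.

\begin{definition}[Perturbed Sampler]\label{def:pert}
Let $\mathbb A$ be a Polish space. A \emph{perturbed sampler} is a Markov chain $K$ on $\Omega\times\mathbb A$ that moves from $(\sigma,z)$ as follows. It chooses $v\in V$ uniformly, redraws $\sigma(v)$ from a kernel $\tilde q_v((\sigma,z),\cdot)$, and updates $z$ in any way. Let $\hat\nu$ be any stationary distribution of $K$, and let $\nu$ be its marginal on $\Omega$. The \emph{error at $v$} is the number $\epsilon_v\ge0$ given by
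\[
\epsilon_v^2=\int d_H^2\big(q_v(\sigma,\cdot),\tilde q_v((\sigma,z),\cdot)\big)\,\hat\nu(d\sigma,dz).
\]
\end{definition}

The kernel $\tilde q_v$ may depend on all of $\sigma$, and $z$ may hold a subsample or a record of the past. We do not require $K$ to be ergodic, or $\nu$ to be a Markov random field.

\subsection{Notation for Couplings}

Give each vertex an independent Poisson clock of rate one, and attach to each ring an independent mark with law $\lambda$. We call the clocks and marks the \emph{noise}. When $v$ rings with mark $\omega$, replace $\sigma(v)$ by $\phi_v(\sigma,\omega)$. Doing this during $[0,t]$ defines a random map $\Phi_t:\Omega\to\Omega$, the \emph{grand coupling} of the update rule. The semigroup $P_tg(\sigma)=\E[g(\Phi_t\sigma)]$ has generator $L=|V|(Q-I)$.

Define the influence matrix
\[
M_t(v,u)=\sup\big\{\Prob[\Phi_t\sigma(v)\ne\Phi_t\eta(v)]:\ \sigma,\eta\text{ agree outside }u\big\}.
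\]
Passing from $\sigma$ to $\eta$ one spin at a time shows that, for all $\sigma,\eta\in\Omega$,
\begin{equation}\label{eq:first}
\Prob[\Phi_t\sigma(v)\ne\Phi_t\eta(v)]\le\sum_u M_t(v,u)\one\{\sigma(u)\ne\eta(u)\}.
\end{equation}
In particular $M_{t+s}\le M_tM_s$.

The \emph{cone} $\cC_t(w)\subset V$ is built backwards in time. Start at time $t$ with the set $\{w\}$. Each time a vertex of the current set rings, add its neighbors to the set. The cone is the set reached at time $0$. It is connected and depends only on the clocks. The following standard facts are checked in Appendix \ref{app:cone}.

\begin{lemma}\label{lem:cone}
Fix $w\in V$ and $t>0$.
\begin{enumerate}
\item Changing the noise or the initial spins at vertices outside $\cC_t(w)$ changes neither $\cC_t(w)$ nor the spin at $w$ at time $t$.
\item $\E[|\cC_t(w)|^3]\le\exp((1+\Delta)^3t)$.
\item The probability that $\cC_t(w)$ contains a vertex at distance $j$ or more from $w$ is at most $(\Delta t)^j/j!$.
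\end{enumerate}
\end{lemma}

\section{Intuition and Simple Examples}\label{sec:examples}

We first check that \eqref{eq:new} is the best possible bound, for every set $A$ in every model with bounded interactions.

\begin{example}[The Rate Is Always Attained]\label{ex:sharp}
Let $2\le|\cS|<\infty$, and let $\mu$ be a Markov random field on $G$ whose full conditional probabilities are all at least $b>0$. Fix $A\subset V$, a spin $y$, and $\epsilon\in(0,1]$. Choose an independent set $A'\subset A$ with $|A'|\ge|A|/(\Delta+1)$, and put $F(\sigma)=\sum_{v\in A'}\one\{\sigma(v)=y\}$. Let $K$ be the Gibbs sampler of $\nu\propto e^{\epsilon F}\mu$. Each of its updates has relative entropy at most $\epsilon^2/8$ with respect to the exact one, so $\epsilon_v\le\epsilon$.

Let $\psi(x)=\log\mu(e^{xF})$. The spins in $A'$ are independent given the others, so $\psi''(x)\ge|A'|b^2/e$ for $x\in[0,1]$. Since $d\nu/d\mu$ depends only on the spins in $A$,
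\[
d_H^2(\mu|_A,\nu|_A)=2-2e^{\psi(\epsilon/2)-(\psi(0)+\psi(\epsilon))/2}
\ge 2-2\exp\Big(-\frac{b^2|A|\epsilon^2}{8e(\Delta+1)}\Big).
\]
Thus the worst-case error is at least of order $\min(1,\sqrt{|A|}\,\epsilon)$.
\end{example}

The next example shows that rapid mixing, which is enough for the global bound of \cite{LSZ}, is not enough for the local one.

\begin{example}[Rapid Mixing Does Not Suffice]\label{ex:tree}
Let $\mu$ be the zero-field Ising model at inverse temperature $\beta$ on the $(\Delta-1)$-ary tree of depth $D$ with root $o$. Let $\nu_\epsilon$ be the same model in a uniform field $\epsilon$. Its Gibbs sampler has errors at most $\epsilon$, and
\begin{equation}\label{eq:suscept}
\lim_{\epsilon\downarrow0}\frac{d_{TV}(\mu|_{\{o\}},\nu_\epsilon|_{\{o\}})}{\epsilon}
=\frac12\sum_{u\in V}\mathrm{Cov}_\mu(\sigma(o),\sigma(u)).
\end{equation}
The sum equals $\sum_{j=0}^D((\Delta-1)\tanh\beta)^j$. When $(\Delta-1)\tanh\beta\ge1$ it is unbounded in $D$, so \eqref{eq:new} fails even for $|A|=1$. Yet the continuous-time Gibbs sampler has a bounded relaxation time and log-Sobolev constant whenever $(\Delta-1)\tanh^2\beta<1$ \cite{BKMP,MSW}.
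\end{example}

So the total influence on each vertex must be controlled. This gives the linear bound in \eqref{eq:old}, but by itself it gives no more.

\begin{example}[Contraction Does Not Suffice Without a Degree Bound]\label{ex:star}
Let $G$ consist of $k$ disjoint stars with $\Delta$ leaves each, and let $\cS=\{\pm1\}$. A leaf is updated by a fair coin. A center is set to $+1$ with probability $\max(S,0)/(4\Delta)$, where $S$ is the sum of its leaves. Each leaf has influence at most $1/(2\Delta)$ on its center, so Dobrushin's condition holds uniformly in $\Delta$.

Now give the coins mean $\epsilon=1/k$. The stationary probability that a given center is $+1$ changes from at most $1/(4\sqrt\Delta)$ to at least $\epsilon/4$. If $A$ is the set of centers and $\Delta$ is large in terms of $k$, then $d_{TV}(\mu|_A,\nu|_A)\ge1/5$, although $\sqrt{|A|}\,\epsilon=k^{-1/2}$.
\end{example}

In Example \ref{ex:star}, call a leaf \emph{pivotal} for an update of the center if flipping it would change the outcome, given the uniform random number used. The number of pivotal leaves has bounded mean, but its second moment is of order $\Delta$. The next lemma explains why this second moment matters. It bounds the Fisher information in a vector of outputs by a sum over the coordinates of that vector, however they depend on each other. In our proof it takes the place that the theorem of \cite{DP} has in \cite{LLS}.

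\begin{lemma}[Subadditivity Without Factorization]\label{lem:subadd}
Let $\xi=(\xi_i)$ be a finite family of independent random variables, let $\xi'$ be an independent copy, and let $\xi^i$ be $\xi$ with $\xi_i$ replaced by $\xi_i'$. Let $F=(F_a)_{a\in A}$ be a measurable map into $\cS^A$. Suppose that each $\psi_i(\xi_i)$ has mean zero and finite variance, and put $\delta_i=\psi_i(\xi_i)-\psi_i(\xi_i')$. Then for every bounded measurable $g$,
\[
\Big(\E\Big[g(F(\xi))\sum_i\psi_i(\xi_i)\Big]\Big)^2
\le\E[g(F(\xi))^2]\sum_{a\in A}\E\Big[\Big(\sum_i|\delta_i|\one\{F_a(\xi^i)\ne F_a(\xi)\}\Big)^2\Big].
\]
\end{lemma}

\begin{proof}
Write $F=F(\xi)$, $F^i=F(\xi^i)$ and $I_i=\one\{F^i\ne F\}$. \emph{Swapping $i$} will mean exchanging $\xi_i$ and $\xi_i'$. This preserves the joint law, changes the sign of $\delta_i$, and leaves $(1-I_i)g(F)$ unchanged. Hence $\E[\delta_i(1-I_i)g(F)]=0$. Since $\psi_i(\xi_i')$ is centered and independent of $F$,
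\[
\E[\psi_i(\xi_i)g(F)]=\E[\delta_i\,g(F)]=\E[\delta_iI_i\,g(F)].
\]
By the Cauchy--Schwarz inequality, it is enough to prove that for all $i,j$,
\begin{equation}\label{eq:collision}
\E[\delta_i\delta_jI_iI_j]\le\sum_{a\in A}\E\big[|\delta_i\delta_j|\one\{F^i_a\ne F_a,\ F^j_a\ne F_a\}\big].
\end{equation}
This is clear for $i=j$. For $i\ne j$, let $F^{ij}$ be the output when both inputs are replaced, and put
\[
I_i'=\one\{F^{ij}\ne F^j\},\qquad I_j'=\one\{F^{ij}\ne F^i\}.
\]
Swapping $i$ fixes $I_i$ and $I_i'$, exchanges $I_j$ with $I_j'$, and changes the sign of $\delta_i\delta_j$. So $\E[\delta_i\delta_jI_iI_jI_j']=0$. Swapping $j$ shows in the same way that $\E[\delta_i\delta_jI_iI_i'I_j(1-I_j')]=0$. Subtracting these two terms,
\[
\E[\delta_i\delta_jI_iI_j]=\E\big[\delta_i\delta_jI_iI_j(1-I_i')(1-I_j')\big].
\]
The last integrand vanishes unless $F^i=F^{ij}=F^j\ne F$. On that event, $F^i$ and $F^j$ differ from $F$ in a common coordinate $a$. This proves \eqref{eq:collision}.
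\end{proof}

Informally, errors in two different inputs reinforce each other only if they can change the same output coordinate.

\section{General Results}\label{sec:general}

In this section $Q$ is a local chain and $K$ is a perturbed sampler, as in Definitions \ref{def:local} and \ref{def:pert}. The main theorem has two assumptions, and neither involves $K$.

\begin{assumption}[Bounded Degree]\label{as:degree}
Every vertex of $G$ has degree at most $\Delta$.
\end{assumption}

\begin{assumption}[Contraction]\label{as:contract}
There is a time $T>0$ such that $\|M_T\|\le\frac12$.
\end{assumption}

Our constants depend on $\Delta$ and $T$, and Examples \ref{ex:star} and \ref{ex:tree} show that neither dependence can be removed. There are two convenient ways to check Assumption \ref{as:contract}.

\begin{enumerate}
\item Taking suprema over $\sigma,\eta$ that agree outside $u$, define
\begin{align*}
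R(v,u)&=\sup\lambda\{\omega:\phi_v(\sigma,\omega)\ne\phi_v(\eta,\omega)\},\\
D(v,u)&=\sup d_{TV}(q_v(\sigma,\cdot),q_v(\eta,\cdot)).
\end{align*}
The vector $p_t$ of disagreement probabilities of two coupled chains satisfies $\frac{d}{dt}p_t\le(R-I)p_t$. Hence $M_t\le e^{t(R-I)}$, and if $\|R\|<1$ we may take $T=\log2/(1-\|R\|)$.

The matrix $D$ is Dobrushin's matrix, and Dobrushin's condition is $\|D\|<1$. For $\cS=\{\pm1\}$, the \emph{threshold rule} returns $+1$ when a uniform mark is at most $q_v(\sigma,+1)$, and it has $R=D$. For any finite $\cS$, let the mark be a sequence of independent uniform points $(y,x)\in\cS\times[0,1]$, and return the first $y$ with $x\le q_v(\sigma,y)$. This rule has $R\le2D$ \cite{KT}.

\item Since $T$ may be large, contraction in a single update is not required. For monotone models on lattices, the assumption can be deduced from decay of correlations. We do this for the Ising model in Section \ref{sec:ising}.
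\end{enumerate}

\begin{theorem}[Local Square-Root Law]\label{thm:main}
Under Assumptions \ref{as:degree} and \ref{as:contract}, $Q$ has a unique stationary distribution $\mu$. There is a nonnegative matrix $\Gamma$, depending only on the update rule, $\Delta$ and $T$, with $\|\Gamma\|\le C(\Delta,T)$, such that for every perturbed sampler and every $A\subset V$,
\begin{equation}\label{eq:main}
d_H^2(\mu|_A,\nu|_A)\le\sum_{a\in A}\sum_{v\in V}\Gamma(a,v)\,\epsilon_v^2\le C(\Delta,T)\,|A|\max_{v\in V}\epsilon_v^2 .
\end{equation}
\end{theorem}

Every probability measure is stationary for its own Gibbs sampler. Together with the first comment above, this gives a version of Dobrushin's comparison theorem in which squared errors are added.

\begin{corollary}\label{cor:dob}
Let $\cS$ be finite, and let $\mu$ be a Markov random field on a graph with degrees at most $\Delta$. Suppose that $\|D\|\le\alpha$, where $\alpha<1$ if $|\cS|=2$ and $\alpha<\frac12$ otherwise. Let $\nu$ be any probability measure on $\Omega$ such that, at each vertex, the squared Hellinger distance between the full conditionals of $\mu$ and $\nu$ has $\nu$-mean at most $\epsilon^2$. Then $d_H(\mu|_A,\nu|_A)\le C(\Delta,\alpha)\sqrt{|A|}\,\epsilon$ for all $A\subset V$.
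\end{corollary}

\subsection{Proof of Theorem \ref{thm:main}}

In this subsection, $C$ denotes a constant that depends only on $\Delta$ and $T$ and may change from line to line. We make no attempt to keep it small.

We will follow the path $t\mapsto\nu P_t$ from $\nu$ to $\mu$. Its derivative is the effect of one erroneous update at time $0$, followed by the exact dynamics. The first lemma rewrites an extra update at time $0$ as a reweighting of the noise, so that Lemma \ref{lem:subadd} can be applied. Let $U_v$ be the mark of the first ring at $v$.

\begin{lemma}[Absorbing an Extra Update]\label{lem:score}
Fix $s\in(0,T]$ and $v\in V$. There is a random variable $\kappa_v\ge0$, determined by the clocks in $B_2(v)$ during $[0,s]$ and equal to zero unless $v$ rings during $[0,s]$, such that $\E[\kappa_v^{5/2}]\le Cs^{-3/2}$ and
\begin{equation}\label{eq:score}
\int f(\omega)\,P_tg(\sigma_{v\mapsto\phi_v(\sigma,\omega)})\,\lambda(d\omega)=\E\big[\kappa_vf(U_v)\,g(\Phi_t\sigma)\big]
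\end{equation}
for all $t\ge s$, all $\sigma\in\Omega$, and all bounded measurable $f$ and $g$.
\end{lemma}

\begin{proof}
For $i=1,2$, let $\tau_i$ be the smaller of $s$ and the first time that a vertex at distance exactly $i$ from $v$ rings. Put $\theta=\max(\tau_1,\tau_2)$. List the rings in $B_1(v)$ during $[0,\theta)$ in order, recording their vertices and marks but not their times. Call this list the \emph{word} $\mathsf w$, and let $N$ be its length. Set $\kappa_v=N/\theta$ if $\mathsf w$ begins with a ring at $v$, and $\kappa_v=0$ otherwise. Let $\mathcal G$ be generated by $\theta$ and by the times, vertices and marks of all the rings not listed in $\mathsf w$.

If $\theta=\tau_2$, every unlisted ring before $\theta$ is at distance at least $3$ from $v$. If $\theta>\tau_2$, then $\theta=\tau_1$, so $\mathsf w$ contains only rings at $v$ and every unlisted ring before $\theta$ is at distance at least $2$ from $v$. Updates at distinct non-adjacent vertices commute. So in both cases $\Phi_t$ is obtained by first performing the updates in $\mathsf w$ and then applying a $\mathcal G$-measurable map.

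Given $\mathcal G$, the rings in $B_1(v)$ during $[0,\theta)$ form a marked Poisson process, conditioned as follows. If $\tau_2=s$, there is no condition. If $\theta=\tau_2<s$, some neighbor of $v$ must ring. If $\theta>\tau_2$, no neighbor of $v$ may ring. Thus each allowed sequence of $N$ vertices has conditional probability proportional to $\theta^N/N!$, and the marks are independent with law $\lambda$. A word is allowed if and only if it is allowed after a ring at $v$ is put in front of it. Since
\[
\frac{N+1}{\theta}\cdot\frac{\theta^{N+1}}{(N+1)!}=\frac{\theta^N}{N!},
\]
every nonnegative or bounded function $\Psi$ of the word, possibly depending on $\mathcal G$, satisfies
\begin{equation}\label{eq:shift}
\E[\kappa_v\Psi(\mathsf w)\mid\mathcal G]=\int\E\big[\Psi\big((v,\omega)\mathsf w\big)\mid\mathcal G\big]\,\lambda(d\omega).
\end{equation}
Here $(v,\omega)\mathsf w$ is $\mathsf w$ with the ring $(v,\omega)$ put in front. By the previous paragraph, putting this ring in front has the same effect as starting from $\sigma_{v\mapsto\phi_v(\sigma,\omega)}$. This proves \eqref{eq:score}.

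Taking $\Psi=\kappa_v^{3/2}$ in \eqref{eq:shift} gives $\E[\kappa_v^{5/2}]=\E[(N+1)^{3/2}\theta^{-3/2}]$. The times $\tau_1,\tau_2$ are independent, so $\Prob[\theta<x]\le\Delta^3x^2$ for $x\le s$. Therefore
\[
\E[\theta^{-7/4}]\le s^{-7/4}+7\Delta^3s^{1/4}\le Cs^{-7/4}.
\]
Also, $N$ is dominated by a Poisson variable with mean $(\Delta+1)T$. H\"older's inequality with exponents $7$ and $7/6$ gives the moment bound.
\end{proof}

Assumption \ref{as:contract} controls the mean number of disagreements that reach a vertex, whereas Lemma \ref{lem:subadd} asks for a second moment. The difficulty is that two nearby disagreements see the same noise, so they can spread together more easily than independent ones would. The next lemma handles this by following a pair only until it first comes close, and following just one of its members after that.

\begin{lemma}[From First to Second Moments]\label{lem:second}
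There are nonnegative matrices $H_\ell$, $\ell\ge0$, with $\|H_\ell\|\le C(\ell+1)2^{-\ell}$ and the following property. Let $X_0$ and finitely many $Y_0^i$ be random configurations, and let $b_i\ge0$ be square-integrable weights, all jointly independent of the noise. Put $X_\ell=\Phi_{\ell T}X_0$, $Y^i_\ell=\Phi_{\ell T}Y^i_0$ and
\[
Z_\ell(w)=\sum_ib_i\one\{Y^i_\ell(w)\ne X_\ell(w)\}.
\]
Then $\E[Z_\ell(a)^2]\le\sum_wH_\ell(a,w)\E[Z_0(w)^2]$ for all $a\in V$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Pairs of disagreements over one period.} Write $\cC(w)=\cC_T(w)$. Define a matrix indexed by $V\times V$ by
\begin{align*}
J\big((w,w'),(u,u')\big)={}&M_T(w,u)M_T(w',u')\\
&+\Prob\big[u\in\cC(w),\ u'\in\cC(w'),\ \cC(w)\cap\cC(w')\ne\emptyset\big].
\end{align*}
For fixed $\sigma,\eta,\eta'\in\Omega$, consider the events
\[
\mathcal E=\{\Phi_T\eta(w)\ne\Phi_T\sigma(w)\},\qquad \mathcal E'=\{\Phi_T\eta'(w')\ne\Phi_T\sigma(w')\}.
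\]
We claim that
\begin{equation}\label{eq:pair}
\Prob[\mathcal E\cap\mathcal E']\le\sum_{u,u'}J\big((w,w'),(u,u')\big)\one\{\eta(u)\ne\sigma(u),\ \eta'(u')\ne\sigma(u')\}.
\end{equation}
By part 1 of Lemma \ref{lem:cone}, the event $\mathcal E\cap\{\cC(w)=S\}$ depends only on the noise in $S$. It is therefore independent of $\mathcal E'\cap\{\cC(w')=S'\}$ when $S\cap S'=\emptyset$. Summing over such $S,S'$ shows that disjoint cones contribute at most $\Prob[\mathcal E]\Prob[\mathcal E']$, to which we apply \eqref{eq:first}. For intersecting cones, note that $\mathcal E$ forces $\cC(w)$ to contain a vertex where $\eta\ne\sigma$, and likewise for $\mathcal E'$. This proves \eqref{eq:pair}.

The sum of row $(w,w')$ of $J$ is at most
\[
\tfrac14+\E\big[|\cC(w)|\,|\cC(w')|\,\one\{\cC(w)\cap\cC(w')\ne\emptyset\}\big]\le C.
\]
Cones are connected, so if they intersect then $|\cC(w)|+|\cC(w')|>d(w,w')$. For $w\ne w'$, the expectation is thus at most $2\max_u\E[|\cC(u)|^3]/d(w,w')$. By part 2 of Lemma \ref{lem:cone}, there is an integer $r\le C$ such that every row with $d(w,w')>r$ has sum at most $\frac12$. Let $\Pi$ be the diagonal matrix with entries $\one\{d(w,w')>r\}$. Then $\|\Pi J\|\le\frac12$, and so
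\begin{equation}\label{eq:JPi}
\|(J\Pi)^\ell\|\le C2^{-\ell}.
\end{equation}

\textbf{Step 2: Removing close pairs.} Let $D^j_\ell=\{w:Y^j_\ell(w)\ne X_\ell(w)\}$. For each ordered pair $(i,j)$, including $i=j$, define configurations $\overline W^{ij}_\ell$ and $W^{ij}_\ell$ as follows. Start with $\overline W^{ij}_0=Y^i_0$. Let $W^{ij}_\ell$ equal $X_\ell$ at all vertices within distance $r$ of $D^j_\ell$, and equal $\overline W^{ij}_\ell$ elsewhere. Let $\overline W^{ij}_{\ell+1}$ be the result of running the noise of $(\ell T,(\ell+1)T]$ from $W^{ij}_\ell$. Put
\[
p_\ell(w,w')=\sum_{i,j}\E\big[b_ib_j\one\{\overline W^{ij}_\ell(w)\ne X_\ell(w),\ w'\in D^j_\ell\}\big].
\]
If $W^{ij}_\ell(u)\ne X_\ell(u)$ and $u'\in D^j_\ell$, then $d(u,u')>r$ and $\overline W^{ij}_\ell(u)\ne X_\ell(u)$. Condition on everything up to time $\ell T$, and apply \eqref{eq:pair} to $(X_\ell,W^{ij}_\ell,Y^j_\ell)$. This gives $p_{\ell+1}\le J\Pi p_\ell$. Hence $p_\ell\le(J\Pi)^\ell p_0$, where
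\begin{equation}\label{eq:p0}
p_0(w,w')=\E[Z_0(w)Z_0(w')]\le\tfrac12\E[Z_0(w)^2]+\tfrac12\E[Z_0(w')^2].
\end{equation}

\textbf{Step 3: Accounting for what was removed.} Put
\[
\rho_\ell(w)=\sum_{i,j}\E\big[b_ib_j\one\{Y^i_\ell(w)\ne W^{ij}_\ell(w)\}\big],\qquad\rho_{-1}=0,
\]
and define $(\Sigma p)(w)=\sum_{w'\in B_r(w)}p(w,w')$, so that $\|\Sigma\|\le C$. If $Y^i_\ell(w)\ne W^{ij}_\ell(w)$, there are two possibilities. The first is that $Y^i_\ell(w)\ne\overline W^{ij}_\ell(w)$, which we bound by \eqref{eq:first}. The second is that $\overline W^{ij}_\ell(w)\ne X_\ell(w)$ and $B_r(w)$ meets $D^j_\ell$. Therefore
\[
\rho_\ell\le M_T\rho_{\ell-1}+\Sigma p_\ell .
\]
Finally, if $a\in D^i_\ell\cap D^j_\ell$, then $W^{ij}_\ell(a)=X_\ell(a)\ne Y^i_\ell(a)$. It follows that
\[
\E[Z_\ell(a)^2]\le\rho_\ell(a)\le\sum_{m=0}^{\ell}\big(M_T^{\ell-m}\,\Sigma\,(J\Pi)^mp_0\big)(a).
\]
By Assumption \ref{as:contract} and \eqref{eq:JPi}, each of the $\ell+1$ matrices applied to $p_0$ has norm at most $C2^{-\ell}$. Substituting \eqref{eq:p0} defines $H_\ell$ and completes the proof.
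\end{proof}

Together, the three lemmas bound the effect of errors with bounded density.

\begin{proposition}\label{prop:linear}
There are nonnegative matrices $\Gamma_\ell$ with $\|\Gamma_\ell\|\le C(\ell+1)2^{-\ell}$ and the following property. Let $t=s+\ell T$ with $s\in(0,T]$. Let $f_v:\mathbb U\to\mathbb R$ be bounded with $\lambda(f_v)=0$, and let $g$ be a bounded function of the spins in $A$. Then for every $\sigma\in\Omega$,
\[
\Big(\sum_{v\in V}\int f_v(\omega)P_tg(\sigma_{v\mapsto\phi_v(\sigma,\omega)})\lambda(d\omega)\Big)^2
\le\frac{P_t(g^2)(\sigma)}{s^{6/5}}\sum_{a\in A}\sum_{v\in V}\Gamma_\ell(a,v)\lambda(f_v^2).
\]
\end{proposition}

\begin{proof}
A greedy coloring splits $V$ into at most $\Delta^5$ classes, in each of which all distances are at least $5$. By the Cauchy--Schwarz inequality, it is enough to treat the sum over one class $V_0$.

For $v\in V_0$, let $\xi_v$ be the noise in $B_2(v)$ during $[0,s]$. These balls are disjoint, so the $\xi_v$ are independent. Put $\psi_v(\xi_v)=\kappa_vf_v(U_v)$. This has mean zero, because the marks are independent of the clocks. Treat all remaining noise as one further input, with $\psi=0$. Let $F$ be the restriction of $\Phi_t\sigma$ to $A$. By Lemmas \ref{lem:score} and \ref{lem:subadd}, the square of the sum over $V_0$ is at most
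\[
P_t(g^2)(\sigma)\sum_{a\in A}\E[Z_\ell(a)^2].
\]
Here $Z_\ell$ is as in Lemma \ref{lem:second}, applied to the noise after time $s$. The weights are $b_v=|\delta_v|$, the base configuration is $X_0=\Phi_s\sigma$, and $Y^v_0$ is the configuration at time $s$ when $\xi_v$ is resampled.

It remains to bound $\E[Z_0(w)^2]$. By Lemma \ref{lem:cone}, $Y^v_0(w)\ne X_0(w)$ only on the event $\mathcal E_{wv}$ that $\cC_s(w)$ meets $B_2(v)$. Moreover $\Prob[\mathcal E_{wv}]\le\pi(d(w,v))$, where $\pi(j)=1$ for $j\le2$, $\pi(j)=(\Delta T)^{j-2}/(j-2)!$ for $j>2$, and $\pi(\infty)=0$. Put $\Theta(w,v)=\pi(d(w,v))^{1/10}$. Because of the factorial, $\|\Theta\|\le\sum_j\Delta^j\pi(j)^{1/10}\le C$.

The event $\mathcal E_{wv}$ depends only on the clocks. Integrating out the marks and then using H\"older's inequality gives
\[
\|\delta_v\one_{\mathcal E_{wv}}\|_{L^2}\le2\lambda(f_v^2)^{1/2}\,\|\kappa_v\|_{L^{5/2}}\,\Prob[\mathcal E_{wv}]^{1/10}
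\le Cs^{-3/5}\Theta(w,v)\lambda(f_v^2)^{1/2}.
\]
By the Minkowski and Cauchy--Schwarz inequalities,
\[
\E[Z_0(w)^2]\le Cs^{-6/5}\sum_{v\in V_0}\Theta(w,v)\lambda(f_v^2).
\]
Lemma \ref{lem:second} now gives the result with $\Gamma_\ell=CH_\ell\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $s\le T$, Lemma \ref{lem:cone} gives $\|M_s\|\le\max_w\E|\cC_s(w)|\le C$. Hence $\|M_t\|\le C2^{-t/T}$ for all $t$. By \eqref{eq:first}, the laws of $\Phi_t\sigma$ and $\Phi_t\eta$ are within total variation distance $|V|\,\|M_t\|$, uniformly in $\sigma$ and $\eta$. So there is a unique stationary distribution $\mu$, and $\nu P_t\to\mu$.

Let $g$ be a function of the spins in $A$ with $|g|\le1$. Stationarity of $\hat\nu$, tested against $P_tg$, gives
\begin{equation}\label{eq:derivative}
\frac{d}{dt}\nu(P_tg)=\nu(LP_tg)=-\int\sum_{v\in V}\int P_tg(\sigma_{v\mapsto y})\,(\tilde q_v-q_v)(dy)\ \hat\nu(d\sigma,dz).
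\end{equation}
Fix $(\sigma,z)$, and let $e_v=d_H(q_v,\tilde q_v)$ at this state. Lemma \ref{lem:split} in the appendix splits the error as
\[
\tilde q_v-q_v=f_vq_v+(\zeta_v-\zeta_v').
\]
Here $f_v$ is bounded, $q_v(f_v)=0$ and $q_v(f_v^2)\le9e_v^2$, while $\zeta_v,\zeta_v'$ are nonnegative measures with the same total mass, which is at most $2e_v^2$.

To the first part we apply Proposition \ref{prop:linear}, with the functions $f_v(\phi_v(\sigma,\cdot))$. For the second part, note that changing the spin at $v$ changes $P_tg$ by at most $2\sum_{a\in A}M_t(a,v)$. Integrating over $\hat\nu$ and using the Cauchy--Schwarz inequality, we find that for $t=s+\ell T$,
\begin{equation}\label{eq:speed}
\Big|\frac{d}{dt}\nu(P_tg)\Big|\le c_1(t)\sqrt{\nu(P_t(g^2))}+c_2(t),
\end{equation}
where
\[
c_1(t)=3s^{-3/5}\Big(\sum_{a\in A}\sum_v\Gamma_\ell(a,v)\epsilon_v^2\Big)^{1/2},\qquad
c_2(t)=4\sum_{a\in A}\sum_vM_t(a,v)\epsilon_v^2 .
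\]
Put $\alpha_i=\int_0^\infty c_i(t)\,dt$. The function $s^{-3/5}$ is integrable on $(0,T]$. Using the Cauchy--Schwarz inequality in the sum over $\ell$, with weights $(3/2)^\ell$, we obtain
\begin{equation}\label{eq:Gamma}
3(\alpha_1^2+\alpha_2)\le\sum_{a\in A}\sum_v\Gamma(a,v)\epsilon_v^2,\qquad
\Gamma=C\sum_{\ell\ge0}(3/2)^\ell\,\Gamma_\ell+12\int_0^\infty M_t\,dt .
\end{equation}
This matrix has $\|\Gamma\|\le C$.

We finish by turning \eqref{eq:speed} into a Hellinger bound. Let $p,p'$ be densities of $\mu|_A,\nu|_A$, and take $g=(p'-p)/(p'+p)$. Put $\chi=\int(p'-p)^2/(p'+p)$. Then
\[
d_H^2(\mu|_A,\nu|_A)\le\chi=\nu(g)-\mu(g)=\nu(g^2)+\mu(g^2).
\]
Let $S=\sup_t\nu(P_t(g^2))$. Apply \eqref{eq:speed} to $g^2$, use $g^4\le g^2$, and integrate over $[t,\infty)$. This gives $S\le\chi+\alpha_1\sqrt S+\alpha_2$, and hence $\sqrt S\le\alpha_1+\sqrt{\chi+\alpha_2}$. Now apply \eqref{eq:speed} to $g$ itself:
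\[
\chi\le\alpha_1\sqrt S+\alpha_2\le\alpha_1^2+\alpha_1\sqrt{\chi+\alpha_2}+\alpha_2\le\tfrac32\alpha_1^2+\tfrac12\chi+\tfrac32\alpha_2 .
\]
Thus $\chi\le3(\alpha_1^2+\alpha_2)$, and \eqref{eq:main} follows from \eqref{eq:Gamma}.
\end{proof}

\begin{remark}[Finite Runs]
Run $Q$ and $K$ in continuous time from the same configuration, and suppose that the Hellinger error of an update at $v$ is at most $\epsilon_v$ in every state. Then \eqref{eq:main} holds for the two laws at any time $t_0$. Indeed, if $\nu_t$ is the law of the perturbed configuration at time $t$, the path $t\mapsto\nu_{t_0-t}P_t$ has a derivative of the form \eqref{eq:derivative}, and the rest of the proof is unchanged.
\end{remark}

\subsection{Graphs of Subexponential Growth}

When balls grow slowly, the obstruction in Example \ref{ex:tree} disappears and no coupling is needed. Write $\E_v$ for conditional expectation under $\mu$ given the spins outside $v$. The proof below follows the entropy hierarchy method of \cite{Lac,LZ}, and its first step is a marginal version of the convexity argument in \cite{LSZ}.

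\begin{theorem}\label{thm:lsi}
Let $\cS$ be finite, and let $Q$ be the Gibbs sampler of a strictly positive Markov random field $\mu$ on $G$. Suppose that $|B_r(v)|\le\gamma(r)$ for all $v$ and $r$, where $r^{-1}\log\gamma(r)\to0$, and that
\[
\mu(f^2\log f^2)\le C_{LS}\sum_{v\in V}\|f-\E_vf\|_{L^2(\mu)}^2\qquad\text{whenever }\mu(f^2)=1.
\]
If a perturbed sampler satisfies $\int\KL(\tilde q_v\|q_v)\,d\hat\nu\le\epsilon^2$ for all $v$, then
\[
\KL(\nu|_A\,\|\,\mu|_A)\le C(\gamma,C_{LS})\,|A|\,\epsilon^2\qquad\text{for all }A\subset V.
\]
\end{theorem}

\begin{proof}
Write $H(A)=\KL(\nu|_A\|\mu|_A)$ and $f_A=d\nu|_A/d\mu|_A$. For $v\in A$, put $A_v=A\cup B_1(v)$ and
\[
x_v=H(A_v)-H(A),\qquad y_v=H(A_v)-H(A_v\setminus\{v\}).
\]
Let $\nu^v$ be the law of the configuration after a perturbed update at $v$, started from $\hat\nu$. Updates outside $A$ do not change the marginal on $A$. So by stationarity, $\nu|_A$ is the average of $\nu^v|_A$ over $v\in A$. Under $\mu$, the conditional law at $v$ given the rest of $A_v$ is $q_v$. Convexity, monotonicity and the chain rule for relative entropy therefore give
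\[
|A|H(A)\le\sum_{v\in A}\KL(\nu^v|_{A_v}\|\mu|_{A_v})\le\sum_{v\in A}\big(H(A_v\setminus\{v\})+\epsilon^2\big).
\]
That is, $\sum_{v\in A}y_v\le\sum_{v\in A}x_v+|A|\epsilon^2$.

For $B\subset B'$, the bound $d_H^2\le\KL$ gives $\|\sqrt{f_{B'}}-\sqrt{f_B}\|_{L^2(\mu)}^2\le H(B')-H(B)$. Since $f_{A_v\setminus\{v\}}$ does not depend on the spin at $v$,
\[
\|\sqrt{f_A}-\E_v\sqrt{f_A}\|_{L^2(\mu)}^2\le\|\sqrt{f_A}-\sqrt{f_{A_v\setminus\{v\}}}\|_{L^2(\mu)}^2\le2x_v+2y_v .
\]
The log-Sobolev inequality for $\sqrt{f_A}$ now yields
\[
H(A)-4C_{LS}\sum_{v\in A}\big(H(A_v)-H(A)\big)\le2C_{LS}|A|\epsilon^2 .
\]
The sum on the left is the generator, applied to $H$, of the process that jumps from $A$ to $A_v$ at rate one for each $v\in A$. At time $t$ this process has the law of $\bigcup_{a\in A}\cC_t(a)$. Its resolvent preserves positivity, so
\[
H(A)\le2C_{LS}\,\epsilon^2\sum_{a\in A}\E|\cC_\tau(a)|,
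\]
where $\tau$ is an independent exponential time with mean $4C_{LS}$. We may take $\Delta\le\gamma(1)+1$. By part 3 of Lemma \ref{lem:cone}, the cone $\cC_\tau(a)$ reaches distance $j$ with probability at most $\Prob[\tau>j/(e^2\Delta)]+e^{-j}$. This decays exponentially in $j$, so $\E|\cC_\tau(a)|\le C(\gamma,C_{LS})$.
\end{proof}

For bounded finite-range interactions on $\mathbb Z^d$, the log-Sobolev inequality follows from strong spatial mixing \cite{SZ}. Theorem \ref{thm:lsi} therefore covers the high-temperature lattice models that motivate \cite{LLS,LSZ}.

\section{Application to Subsampling Algorithms}\label{sec:app}

We return to the inference problem studied in \cite{LLS,LSZ}. A hidden field $\sigma\in\{\pm1\}^V$ has an Ising prior, and each vertex $v$ carries $n_v$ conditionally independent observations. The posterior is
\begin{equation}\label{eq:ising}
\mu(\sigma)\propto\exp\Big(\sum_{\{u,v\}\in E}\beta_{uv}\sigma(u)\sigma(v)+\sum_{v\in V}h_v\sigma(v)\Big),\qquad h_v=\sum_{j=1}^{n_v}h_{vj},
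\end{equation}
where $2h_{vj}$ is the log-likelihood ratio of the $j$th observation at $v$. The fields $h_v$ may be arbitrarily large, so it matters here that Theorem \ref{thm:main} needs no lower bound on conditional probabilities.

Consider the simplest subsampling algorithm. At each update of $v$, draw $m$ indices from $\{1,\dots,n_v\}$ with replacement. Replace $h_v$ by the mean $\hat h_v$ of the corresponding values $n_vh_{vj}$, and make the usual Gibbs update with no correction. Suppose that, for each $v$, the values $n_vh_{vj}$ lie in an interval of length $B$.

\begin{proposition}\label{prop:subsample}
Suppose that the Gibbs sampler of \eqref{eq:ising} satisfies Assumptions \ref{as:degree} and \ref{as:contract}, and that $m\ge B^2$. Then the stationary law $\nu$ of the subsampling algorithm satisfies
\[
d_H(\mu|_A,\nu|_A)\le C(\Delta,T)\,\frac{B^2\sqrt{|A|}}{m}\qquad\text{for all }A\subset V.
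\]
\end{proposition}

\begin{proof}
Let $p(x)=1/(1+e^{-x})$. If the exact update chooses $+1$ with probability $p(x)$, then the approximate one does so with probability $\E[p(x+W)]$, where $W=2(\hat h_v-h_v)$. By Hoeffding's lemma, $W$ is centered and sub-Gaussian with variance parameter $B^2/m\le1$. Since $|p''(x+w)|\le p(x+w)\le e^{|w|}p(x)$, Taylor's theorem gives
\[
\Big|\frac{\E[p(x+W)]}{p(x)}-1\Big|\le\tfrac12\E[W^2e^{|W|}]\le\frac{C_0B^2}{m}
\]
for an absolute constant $C_0$. The same bound holds for the probability of $-1$. Thus $\epsilon_v\le C_0B^2/m$, and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Worked Example: Ising Priors up to the Critical Point}\label{sec:ising}

It remains to check Assumption \ref{as:contract} for \eqref{eq:ising}, uniformly in the data. For $d\ge2$, let $\beta_c(d)$ be the critical inverse temperature of the Ising model on $\mathbb Z^d$.

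\begin{theorem}\label{thm:ising}
Let $Q$ be the Gibbs sampler of \eqref{eq:ising}, with arbitrary real fields $h_v$. Suppose that one of the following holds.
\begin{enumerate}
\item The degrees of $G$ are at most $\Delta$, all $|\beta_{uv}|\le\beta$, and $\Delta\tanh\beta<1$.
\item $G$ is a finite induced subgraph of $\mathbb Z^d$, and all $\beta_{uv}$ equal $\beta\in[0,\beta_c(d))$.
\end{enumerate}
Then Assumption \ref{as:contract} holds, and
\[
d_H(\mu|_A,\nu|_A)\le C\sqrt{|A|}\,\max_v\epsilon_v
\]
for every perturbed sampler and every $A\subset V$. The constants $T$ and $C$ depend only on $(\Delta,\beta)$ in the first case and on $(d,\beta)$ in the second. If $\beta\ge\beta_c(d)$, no constant $C$ works for all finite induced subgraphs of $\mathbb Z^d$, even when $h=0$ and $|A|=1$.
\end{theorem}

\begin{proof}
Use the threshold rule. In the first case $R(v,u)\le\tanh\beta$ for each neighbor $u$ of $v$, and the other entries vanish. So $\|R\|\le\Delta\tanh\beta<1$.

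In the second case the grand coupling is monotone. Let $X^+_t$ and $X^-_t$ be the chains started from the all-plus and all-minus states, and put $\rho(t)=\max_v\Prob[X^+_t(v)\ne X^-_t(v)]$. Every entry of $M_t$ is at most $\rho(t)$. We bound $\rho$ by the argument of Mossel and Sly \cite{MS}.

Fix $v$ and $r$. Let $\Lambda$ and $\overline\Lambda$ be the sets of vertices of $G$ at lattice distance less than $r$ and at most $r$ from $v$, respectively. We use three facts.
\begin{enumerate}
\item[(a)] The difference between the magnetizations at $v$ under plus and minus boundary conditions on $\Lambda$ is largest when $h=0$ \cite[Theorem 1.1]{DSS}. When $h=0$ and $\beta<\beta_c(d)$, it is at most $C_1e^{-c_1r}$, where $C_1,c_1>0$ depend only on $(d,\beta)$. This follows from Griffiths' inequalities and the sharpness of the phase transition \cite{ABF,DRT}.
\item[(b)] Omitting updates makes the chain started from all-plus stochastically larger, and the chain started from all-minus stochastically smaller \cite{PW}.
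\item[(c)] Let $\delta_r(s)$ be the worst-case total variation distance from equilibrium, at time $s$, of the dynamics in $\Lambda$ with all other spins frozen. Then $\delta_r(s)\to0$ as $s\to\infty$, uniformly in $G$, $v$ and $h$. Indeed, with probability at least $1-\tanh(2d\beta)$, a mark determines the new spin regardless of the neighbors. So in each unit of time, all starting states in $\Lambda$ coalesce with probability bounded below in terms of $(d,\beta,r)$.
\end{enumerate}

Omit all updates outside $\Lambda$ during $[t,t+s]$. By (b), this can only increase the difference between the probabilities that the two extreme chains have spin $+1$ at $v$ at time $t+s$. Now condition on $X^+_t$ and $X^-_t$. The difference is zero if they agree on $\overline\Lambda$. Otherwise it is at most $C_1e^{-c_1r}+2\delta_r(s)$, by (a) and (c). A union bound over $\overline\Lambda$ gives
\[
\rho(t+s)\le(2r+1)^d\big(C_1e^{-c_1r}+2\delta_r(s)\big)\rho(t).
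\]
Choose first $r$ and then $s$ so that the factor in front of $\rho(t)$ is at most $\frac12$. Then $\rho(t)\le2^{1-t/s}$.

Let $j_0=\lceil2de^2t\rceil$. By Lemma \ref{lem:cone}, $M_t(v,u)\le e^{-j}$ when $u$ is at graph distance $j\ge j_0$ from $v$. Hence
\[
\|M_t\|\le(2j_0+1)^d\,2^{1-t/s}+\sum_{j>j_0}(2j+1)^de^{-j}.
\]
This is at most $\frac12$ for some $t=T(d,\beta)$. In both cases, the Hellinger bound now follows from Theorem \ref{thm:main}.

For the last claim, take $h=0$ and perturb by a uniform field, as in Example \ref{ex:tree}. Identity \eqref{eq:suscept} holds on any finite graph, and shows that the sum of covariances there is at most $2C$. As $V$ increases to $\mathbb Z^d$, this sum increases to the susceptibility with free boundary conditions. That is infinite for $\beta\ge\beta_c(d)$ \cite{Sim,ABF}.
\end{proof}

Consequently, for a lattice Ising prior with $\beta<\beta_c(d)$ and any $\delta\in(0,1)$, a subsample of size $C(d,\beta)B^2\sqrt k/\delta$ makes every $k$-site marginal of the posterior accurate to $\delta$ in total variation. This holds for every size of lattice, and it depends on the data only through $B$.

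\appendix

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:cone}}\label{app:cone}

For part 1, note that the construction inspects only the clocks of vertices that end up in the cone. We claim that, at each time, the spins in the current set and the later noise in the cone determine the spin at $w$ at time $t$. This follows by induction over the rings, going backwards. A ring outside the current set changes no spin in it, and a ring at a vertex of the set reads only spins in the enlarged set.

For part 2, a set of size $m$ grows by at most $\Delta$ vertices at total rate $m$. Since $m((m+\Delta)^3-m^3)\le(1+\Delta)^3m^3$ for $m\ge1$, Gr\"onwall's inequality gives the bound.

For part 3, reaching distance $j$ requires a self-avoiding path $w=w_0,\dots,w_j$ such that $w_0,\dots,w_{j-1}$ ring at decreasing times in $[0,t]$. There are at most $\Delta^j$ paths. For each, the expected number of such sequences of rings is $t^j/j!$. \qed

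\subsection{Splitting a Hellinger Error}

\begin{lemma}\label{lem:split}
Let $q,\tilde q$ be probability measures with $d_H(q,\tilde q)=\epsilon$. Then $\tilde q-q=fq+\zeta-\zeta'$, where $f$ is bounded, $q(f)=0$ and $q(f^2)\le9\epsilon^2$, and where $\zeta,\zeta'$ are nonnegative measures with the same total mass, which is at most $2\epsilon^2$.
\end{lemma}

\begin{proof}
Write $\tilde q=pq+\tilde q_s$, where $\tilde q_s$ is singular with respect to $q$ and has total mass $m_s$. Then $\epsilon^2=q((\sqrt p-1)^2)+m_s$. Put
\[
\bar p=\min(p,4),\qquad f=\bar p-q(\bar p),\qquad\zeta=\tilde q-\bar pq,\qquad\zeta'=(1-q(\bar p))q.
\]
These satisfy the stated identity. Since $(\bar p-1)^2\le9(\sqrt p-1)^2$, we have $q(f^2)\le9\epsilon^2$. Since $p-\bar p\le2(\sqrt p-1)^2$, the common mass of $\zeta$ and $\zeta'$ is $q(p-\bar p)+m_s\le2\epsilon^2$.
\end{proof}

\end{document}
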